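\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eopt}{\bar\epsilon_{\rm opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex SGD: When Overparametrized Models\\ Generalize Without Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent on a smooth convex loss in $\R^d$ can be run indefinitely without overfitting once the sample size is of order $d$. We determine which regularity assumptions allow fewer samples. For any assumption that constrains the curvature of the loss along line segments, subject to mild closure properties, $o(d)$ samples suffice if and only if the curvature cannot vanish on an interval without vanishing on the whole segment. In particular, analyticity is enough, while bounds on finitely many derivatives, or Gevrey bounds on all of them, are not. If the same property holds for vanishing at a single interior point, the sample complexity is $\Theta(\log d)$. In the interpolation regime, every analytic convex loss has limiting generalization error $O((\log d)/n)$.
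\end{abstract}

\noindent\textbf{Keywords:} Stochastic Gradient Descent, Generalization, Overparametrization

\section{Introduction}

Models with many more parameters than data points are routinely trained by running Stochastic Gradient Descent (SGD) until the training loss stops improving. This paper asks when that practice is safe for convex losses.

Let $S=\{z_1,\ldots,z_n\}$ be drawn i.i.d.\ from a distribution $\mathcal D$, and let $f(w;z)$ be smooth and convex in $w\in\R^d$. SGD minimizes the first of the two functions
\[
\ell(w;S)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F(w)=E_{z\sim\mathcal D}[f(w;z)],
\]
while its performance is measured by the second. \citet{ho} proved that, over a compact convex set, the running average $\widehat w_t$ of the iterates satisfies
\begin{equation}\label{eq:ho}
E[F(\widehat w_t)-\ell(\widehat w_t;S)]\le \eopt(t)+O\big(\sqrt{d/n}\big),
\end{equation}
where $\eopt(t)\to0$ is the usual bound on the optimization error. Early stopping is therefore unnecessary when $n\gg d$.

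Eq.~\eqref{eq:ho} says nothing about overparametrized models, and under its assumptions there are empirical minimizers that overfit unless $n=\Omega(d)$ \citep{feldman}. For quadratic losses, on the other hand, matrix concentration shows that $O(\log d)$ samples are enough. This leads to our question: \emph{which property of a convex loss decides whether SGD, run forever, generalizes with far fewer samples than parameters?}

\medskip
\noindent\textbf{The regularity assumption.}
Most regularity assumptions in optimization restrict the second derivative $h$ of the loss along line segments. Smoothness bounds $h$, and a Lipschitz Hessian bounds $|h'|$. The self-concordance condition of \citet{bach}, satisfied by logistic and softmax losses, asks that $|h'|\le Kh$. Analyticity asks that $|h^{(k)}|\le K^{k+1}k!$ for all $k$.

Some of these assumptions allow a \emph{flat piece}, meaning that the loss is affine on part of a segment and curved on the rest. Smoothed hinge losses have flat pieces. Analytic losses do not, although they can be extremely close to flat. We will see that this distinction decides the question.

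\medskip
\noindent\textbf{Problem Statement.}
Given a regularity assumption, we want to know how many samples are needed, as a function of $d$, for SGD to generalize as $t\to\infty$ on every problem satisfying it. In particular, we ask whether the error vanishes when $t$ and $n$ grow at unrelated rates while $d/n$ stays equal to an arbitrarily large constant.

\subsection{Literature Review}

The stability bound of \citet{hrs} is dimension-free but grows with the sum of the step-sizes. Since SGD converges to the set of empirical minimizers, bounds that survive as $t\to\infty$ are tied to the behavior of that set. \citet{ssss} showed that empirical minimizers can need $\Omega(\log d)$ samples. \citet{feldman} improved this to $\Omega(d)$, even for smooth losses, and \citet{cly} proved the nearly matching upper bound $\tilde O(d/\epsilon+1/\epsilon^2)$ for Lipschitz losses. For nonsmooth losses, overfitting in linear dimension has since been established for gradient descent \citep{livni}, for multi-pass SGD \citep{vkl}, and for problems with a unique empirical minimizer \citep{bl}.

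Better bounds are known under additional structure. Linear prediction with a scalar output admits dimension-free uniform convergence \citep{ssss}. This rests on each loss depending on a single direction, and we make no assumption of that kind. Self-concordance has been used to compare losses with quadratics by \citet{bach}, \citet{mobr} and \citet{ob}. For polynomial losses of fixed degree, uniform convergence with $o(d)$ samples follows from concentration inequalities for tensors \citep{bgjlr,adenali}. We are not aware of an earlier necessary and sufficient condition for sublinear sample complexity.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|m{5.6cm}||m{5.4cm}|m{3.3cm}|}
\hline
\textbf{Work} & \textbf{Assumption} & \textbf{Growth With $d$}\\ \hline
\citet{feldman} & smooth (worst minimizer) & $\Omega(d)$\\ \hline
\citet{ho} & smooth & $O(d)$\\ \hline
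This paper & flat pieces allowed & $\Theta(d)$\\ \hline
This paper & no flat pieces & $o(d)$\\ \hline
This paper & analytic & $O(d^{1-c/\log(2/\epsilon)})$\\ \hline
This paper & curvature has no interior zeros & $\Theta(\log d)$\\ \hline
This paper & no flat pieces, interpolation & $O(\log d)$\\ \hline
\end{tabular}
\caption{Sample size needed for a small fixed error $\epsilon$ on convex losses without early stopping.}
\end{table}

\subsection{Our Contribution}

\emph{Our main result is that SGD generalizes without early stopping from $o(d)$ samples if and only if the regularity assumption excludes flat pieces.} We also show that $o(d)$ cannot be replaced by any specific sublinear rate, and we identify two situations in which $O(\log d)$ samples suffice.

The main work is to prove that excluding flat pieces is sufficient. This hypothesis gives no control on higher derivatives and no dimension-free comparison with a quadratic. We show that it does give a comparison with a \emph{seminorm}. We then prove a generalization bound for arbitrary seminorms in which $d/n$ is multiplied by the training error (Theorem~\ref{thm:seminorm}). The more accurately SGD solves the empirical problem, the less the dimension matters in this bound.

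The logarithmic bounds are short applications of the matrix Chernoff method, and the lower bounds adapt the construction of \citet{feldman}. We do not determine the exact order of growth for analytic losses outside the interpolation regime.

\section{Our Main Result}

This section states our results and proves the upper bounds, apart from the inequality for seminorms, which is proved in Section~\ref{sec:seminorm}. The lower bounds are in Section~\ref{sec:lower}.

\subsection{Problem Settings and Statement}

Let $\B_r$ be the closed Euclidean ball of radius $r$ around the origin. We normalize the radius of the domain and the smoothness constant to one. All functions are assumed measurable.

\begin{assumption}\label{ass:main}
The set $\W\subset\B_1\subset\R^d$ is compact and convex. Each $f(\cdot;z)$ is twice continuously differentiable near $\B_3$, with $0\preceq\nabla^2f(w;z)\preceq I$ on $\B_3$, and $F$ is finite on $\B_3$. For some $w^*\in\arg\min_{\W}F$ and some $\sigma^*\le1$,
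\[
E\|\nabla f(w^*;z)-\nabla F(w^*)\|^2\le(\sigma^*)^2 .
\]
\end{assumption}

The larger ball $\B_3$ lets us reflect points of $\W$ through $w^*$. We study projected SGD (PSGD), started at $w_0\in\W$, and its running average:
\[
w_{t+1}=P_{\W}\big(w_t-\alpha_t[\nabla\ell(w_t;S)+\zeta_t]\big),\qquad
\widehat w_t=\frac{\sum_{k=0}^t\alpha_kw_{k+1}}{\sum_{k=0}^t\alpha_k}.
\]
Given $S$ and the past, the noise $\zeta_t$ has mean zero and second moment at most $\sigma^2$. For step-sizes $0<\alpha_k\le1$ one has, for every $S$ \citep[Lemma 4]{ho},
\begin{equation}\label{eq:opt}
E[\ell(\widehat w_t;S)\mid S]-\min_{w\in\W}\ell(w;S)\le\eopt(t):=\frac{2+\sigma^2\sum_{k=0}^t\alpha_k^2}{\sum_{k=0}^t\alpha_k}.
\end{equation}
We allow any such step-sizes with $\eopt(t)\to0$, for instance $\alpha_k=1/\sqrt{k+1}$. Eq.~\eqref{eq:opt} is the only property of the algorithm that we use.

The generalization error and the excess risk are
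\[
\epsilon_{\rm gen}(t,n)=E[F(\widehat w_t)-\ell(\widehat w_t;S)],\qquad
\epsilon_{\rm exc}(t,n)=E[F(\widehat w_t)]-F(w^*),
\]
and $\err(t,n)$ denotes the larger of the two. Our lower bounds hold for each of them separately. Throughout we write
\[
\eta=\eopt(t)+\frac{2\sigma^*}{\sqrt n},
\]
a quantity that does not involve $d$.

We next formalize regularity assumptions. A \emph{profile} of the loss is a function
\[
h(s)=u^T\nabla^2f(x+su;z)\,u,\qquad s\in[-1,1],\qquad\text{where }x\pm u\in\B_3 .
\]

\begin{definition}
A \emph{regularity class} is a set $\HH$ of continuous nonnegative functions on $[-1,1]$ that is convex, is compact in the uniform norm, contains a positive constant function, and is closed under passing to subsegments: if $h\in\HH$ and $|a|+|b|\le1$, then $s\mapsto b^2h(a+bs)$ is in $\HH$.

A problem is \emph{of class $\HH$} if it satisfies Assumption~\ref{ass:main} and all its profiles lie in $\HH$. The class \emph{allows flat pieces} if some $h\in\HH$ vanishes on an interval of positive length without being identically zero.
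\end{definition}

Let $n_{\HH}(d,\epsilon)$ be the least $n_0$ such that $\limsup_{t\to\infty}\err(t,n)\le\epsilon$ for all $n\ge n_0$, all problems of class $\HH$ in $\R^d$, and all runs of PSGD as above. In the following theorem $d\to\infty$, and implied constants may depend on $\HH$ and $\epsilon$.

\begin{theorem}\label{thm:main}
Let $\HH$ be a regularity class.
\begin{enumerate}
\item[(a)] If $\HH$ allows flat pieces, then $n_{\HH}(d,\epsilon)=\Theta(d)$ for all sufficiently small $\epsilon$.
\item[(b)] If $\HH$ does not allow flat pieces, then $n_{\HH}(d,\epsilon)=o(d)$ for all $\epsilon>0$. More precisely, for all $\epsilon,C>0$ there are $n_0$ and $\eta_0>0$, depending only on $\HH,\epsilon,C$, such that
\[
\err(t,n)\le\epsilon\qquad\text{whenever}\qquad n\ge n_0,\quad d\le Cn,\quad\eopt(t)\le\eta_0 .
\]
\item[(c)] If no nonzero $h\in\HH$ vanishes at a point of $(-1,1)$, then $n_{\HH}(d,\epsilon)=\Theta(\log d)$ for all sufficiently small $\epsilon$. More precisely, for every $\delta>0$ there is $C_\delta$, depending only on $\HH$ and $\delta$, such that for all $t,n,d$,
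\[
\err(t,n)\le\delta+C_\delta\Big(\eta+\frac{\log(d+1)}n\Big).
\]
\end{enumerate}
Part (b) is sharp: for every function $\nu(d)=o(d)$, some regularity class without flat pieces has $n_{\HH}(d,10^{-7})>\nu(d)$ for all large $d$.
\end{theorem}

In part (b), the ratio $C$ of parameters to samples is arbitrary. The error falls below $\epsilon$ after a number of iterations that does not depend on $d$, and it stays there forever.

We illustrate the theorem on two families of regularity classes. For $\gamma\in[0,1]$, the first consists of the Lipschitz functions with $0\le h\le9$ and $|h'|\le Kh^\gamma$ almost everywhere. If $\gamma<1$, it contains a small multiple of $\max(s,0)^{1/(1-\gamma)}$, so it needs $\Theta(d)$ samples. If $\gamma=1$, Gr\"onwall's inequality excludes zeros, so it needs $\Theta(\log d)$. The sample complexity thus drops exponentially exactly at self-concordance.

The second family consists of the nonnegative $h$ with $|h^{(k)}|\le M_k$ for all $k\ge0$, where $(M_k)$ is positive and log-convex. We use the Denjoy--Carleman theorem \citep[Section 1.3]{hormander}. If $\sum_kM_{k-1}/M_k=\infty$, such an $h$ cannot vanish on an interval unless it is zero. If the sum is finite, there is a nonzero compactly supported $\chi\ge0$ with $|\chi^{(k)}|\le C^{k+1}M_k$ for some $C\ge1$. Placing the left end of its support at zero, we get the member $\chi(s/C)/C$ of the class, which has a flat piece. Hence
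\[
n_{\HH}(d,\epsilon)=o(d)\ \text{ for all }\epsilon>0\qquad\Longleftrightarrow\qquad\sum_k\frac{M_{k-1}}{M_k}=\infty .
\]
The Gevrey classes $M_k=(k!)^p$ with $p>1$ therefore need $\Theta(d)$ samples, while the analytic class does not. The proof also gives explicit rates.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{ass:main} hold, let $K\ge1$ and $\epsilon\in(0,1]$. Below, $c,C>0$ depend only on $K$.
\begin{enumerate}
\item[(i)] If all profiles satisfy $|h'|\le Kh$, then $\err(t,n)\le3e^{2K}\eta+4e^K\log(d+1)/n$.
\item[(ii)] For the class $\HH$ of nonnegative $h$ with $|h^{(k)}|\le K^{k+1}k!$ for all $k\ge0$, we have $n_{\HH}(d,\epsilon)=O(d^{1-c/\log(2/\epsilon)})$.
\item[(iii)] For the same class, $\err(t,n)\le\epsilon+8\sqrt{\log(d+1)/n}$ whenever $\eta\le(2d/\epsilon)^{-C\log(2/\epsilon)}$.
\end{enumerate}
\end{corollary}

By (iii), for fixed $\epsilon$, logarithmically many samples and polynomially many iterations suffice when $\sigma^*$ is polynomially small. When $\sigma^*=0$, which includes the interpolation regime in which $\nabla f(w^*;z)=0$ for all $z$, no quantitative regularity beyond Assumption~\ref{ass:main} is needed.

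\begin{theorem}\label{thm:interp}
Let Assumption~\ref{ass:main} hold with $\sigma^*=0$. Suppose that no nonzero profile of the loss vanishes on an interval, as is the case when each $f(\cdot;z)$ is real analytic. Then
\[
\limsup_{t\to\infty}\err(t,n)\le\frac{4\log(d+1)}n ,
\]
and the same bound holds for the expected excess risk of the worst empirical minimizer.
\end{theorem}

Section~\ref{sec:lower} shows that the worst minimizer can attain this rate. If flat pieces are allowed, it can instead have excess risk of order $\min\{1,d/n\}$.

\subsection{Proof of our main result}

For $u\in\B_2$ define the Bregman divergence
\[
D_z(u)=f(w^*+u;z)-f(w^*;z)-\ip{\nabla f(w^*;z)}u .
\]
It is convex and $2$-Lipschitz on $\B_2$, and $0\le D_z(u)\le\|u\|^2/2$. If $h$ is the profile with center $w^*$ and direction $u$, then for $a\in[0,1]$,
\begin{equation}\label{eq:taylor}
D_z(au)=J_a(h):=\int_0^a(a-s)h(s)\,ds,\qquad D_z(\pm u)\le\tfrac12\max h .
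\end{equation}
Let $\widehat u=\widehat w_t-w^*$, and let $z$ denote a fresh sample. Our first lemma is the reduction to Bregman divergences of \citet{cly}.

\begin{lemma}\label{lem:bregman}
We have $E\big[\frac1n\sum_iD_{z_i}(\widehat u)\big]\le\eta$ and $\err(t,n)\le\eta+E[D_z(\widehat u)]$.
\end{lemma}

\begin{proof}
Let $g=\nabla\ell(w^*;S)-\nabla F(w^*)$, so that $E|\ip g{\widehat u}|\le2\sigma^*/\sqrt n$. By definition,
\begin{align}
\ell(\widehat w_t;S)-\ell(w^*;S)&=\frac1n\sum_iD_{z_i}(\widehat u)+\ip{\nabla F(w^*)}{\widehat u}+\ip g{\widehat u},\label{eq:emp}\\
F(\widehat w_t)-F(w^*)&=E_z[D_z(\widehat u)]+\ip{\nabla F(w^*)}{\widehat u}.\label{eq:pop}
\end{align}
The left side of \eqref{eq:emp} has expectation at most $\eopt(t)$, and $\ip{\nabla F(w^*)}{\widehat u}\ge0$ by optimality of $w^*$. This gives the first claim. Subtracting \eqref{eq:emp} from \eqref{eq:pop} and using $E[\ell(w^*;S)]=F(w^*)$ gives $\epsilon_{\rm gen}\le E[D_z(\widehat u)]+2\sigma^*/\sqrt n$. Finally, $\epsilon_{\rm exc}\le\epsilon_{\rm gen}+\eopt(t)$.
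\end{proof}

It remains to show that a divergence which is small on the sample is small on new data. For quadratics this is the lower tail of the matrix Chernoff bound.

\begin{lemma}\label{lem:matrix}
Let $H_1,\ldots,H_n$ be i.i.d.\ $d\times d$ matrices with $0\preceq H_i\preceq I$ and mean $\bar H$. There is a random variable $\Lambda\ge0$ with $E\Lambda\le\log(d+1)$ such that for all $u\in\R^d$,
\[
\frac12u^T\bar Hu\le\frac1n\sum_iu^TH_iu+\frac{\Lambda\|u\|^2}n .
\]
\end{lemma}

\begin{proof}
Let $X=\frac n2\bar H-\sum_iH_i$ and $\Lambda=\max\{0,\lambda_{\max}(X)\}$. Independent symmetric matrices satisfy $E\operatorname{tr}\exp(\sum_jX_j)\le\operatorname{tr}\exp(\sum_j\log Ee^{X_j})$ \citep[Lemma 3.4]{tropp}. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log Ee^{-H_i}\preceq-\bar H/2$. Thus $E\operatorname{tr}e^X\le d$ and $Ee^\Lambda\le d+1$. Jensen's inequality finishes the proof.
\end{proof}

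Part (b) needs the following substitute, whose proof is postponed.

\begin{theorem}\label{thm:seminorm}
For each $z$, let $N_z$ be a seminorm on $\R^d$ with $N_z(\cdot)\le\|\cdot\|$. Let $n\ge2$, and let $u\in\B_1$ be a random vector that may depend on $S$, with $E\big[\frac1n\sum_iN_{z_i}(u)\big]\le\tau$. Then, for $z\sim\mathcal D$ independent of $(S,u)$,
\begin{align}
E[N_z(u)]&\le4\tau+13\sqrt{\frac{d\tau}n}+14\Big(\frac d{n^2}\Big)^{1/3},\label{eq:semi1}\\
E[N_z(u)]&\le2\sqrt{d\tau}+2\sqrt{\frac{\log(d+1)}n}.\label{eq:semi2}
\end{align}
\end{theorem}

To apply it, we make the absence of flat pieces quantitative. For $M\ge1$ and $\delta\in(0,1]$, let $A(M,\delta)$ be the least $A\ge1$ such that
\begin{equation}\label{eq:A}
\max h\le A\,J_{1/M}(h)+\delta\qquad\text{for all }h\in\HH .
\end{equation}
If $\HH$ does not allow flat pieces, then $A(M,\delta)$ is finite. Indeed, $J_{1/M}$ is continuous and strictly positive on the compact set $\{h\in\HH:\max h\ge\delta\}$.

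\begin{lemma}\label{lem:compare}
Suppose that $\HH$ does not allow flat pieces. Fix $M\ge1$ and $\delta\in(0,1]$, and set
\[
\gamma=\frac\delta{A(M,\delta)},\qquad B=\frac{A(1,\gamma)}\gamma .
\]
For every problem of class $\HH$ there are seminorms $N_z(\cdot)\le\|\cdot\|$ such that for all $u\in\B_2$,
\[
D_z(u)\le\delta+2N_z(u),\qquad N_z(u)\le\frac1M+2B\,D_z(u).
\]
\end{lemma}

\begin{proof}
The set $K_z=\{u\in\B_2:D_z(u)\le\gamma,\ D_z(-u)\le\gamma\}$ is compact, convex and symmetric, and it contains a neighborhood of the origin. It is therefore the unit ball of a norm $\|\cdot\|_{K_z}$. Define
\[
N_z(u)=\min_{v\in\R^d}\Big\{\frac{\|v\|_{K_z}}M+\|u-v\|\Big\}.
\]
This is a seminorm, and taking $v=0$ shows that $N_z(u)\le\|u\|$.

For the first inequality we may assume $N_z(u)<1$, since $D_z\le2$. Let $v$ attain the minimum, so that $v\in MK_z$. Its projection $v'$ onto $\B_2$ lies between $0$ and $v$, so $v'\in MK_z$ as well. Also $\|u-v'\|\le\|u-v\|\le N_z(u)$. The profile $h$ with center $w^*$ and direction $v'$ has $J_{1/M}(h)=D_z(v'/M)\le\gamma$. Eqs.~\eqref{eq:taylor} and \eqref{eq:A} give
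\[
D_z(v')\le\tfrac12\big(A(M,\delta)\gamma+\delta\big)=\delta,
\]
and the inequality follows because $D_z$ is $2$-Lipschitz.

For the second inequality, if $u\in K_z$, then taking $v=u$ gives $N_z(u)\le1/M$. Otherwise the profile with center $w^*$ and direction $u$ has $\max h>2\gamma$ by \eqref{eq:taylor}. Then \eqref{eq:A} gives $2\gamma<A(1,\gamma)D_z(u)+\gamma$. Hence $BD_z(u)>1$, while $N_z(u)\le2$.
\end{proof}

Note that $B$ does not depend on the dimension. We can now put the pieces together.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The upper bound in (a) is Eq.~\eqref{eq:ho}.

For (b), we may assume $\epsilon\le1$. Lemmas~\ref{lem:bregman} and \ref{lem:compare} show that Theorem~\ref{thm:seminorm} applies to $u=\widehat u/2$ with $\tau=1/M+B\eta$, and that
\begin{equation}\label{eq:reduce}
\err(t,n)\le\eta+\delta+4E[N_z(\widehat u/2)].
\end{equation}
By \eqref{eq:semi1},
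\begin{equation}\label{eq:master}
\err(t,n)\le\eta+\delta+56\Big(\tau+\sqrt{\frac{d\tau}n}+\Big(\frac d{n^2}\Big)^{1/3}\Big),\qquad\tau=\frac1M+B\eta .
\end{equation}
Given $\epsilon$ and $C$, take $\delta=\epsilon/4$. Choose $\tau_0\in(0,1)$ with $56(\tau_0+\sqrt{C\tau_0})\le\epsilon/4$, and set $M=2/\tau_0$. This fixes $B$. Now choose $\eta_0$ and $n_0\ge2$ so that
\[
\eta_0+\frac2{\sqrt{n_0}}\le\min\Big\{\frac\epsilon4,\frac{\tau_0}{2B}\Big\},\qquad56\Big(\frac C{n_0}\Big)^{1/3}\le\frac\epsilon4 .
\]
Under the conditions in (b) we then have $\tau\le\tau_0$, and \eqref{eq:master} is at most $\epsilon$. Thus $n_{\HH}(d,\epsilon)\le\max\{n_0,\lceil d/C\rceil\}$. Since $C$ is arbitrary, $n_{\HH}(d,\epsilon)=o(d)$.

For (c), let $\delta\le1$. Every nonzero $h\in\HH$ has $h(0)>0$, so compactness gives $A_0\ge1$ with $\max h\le A_0h(0)+\delta$ on $\HH$. Let $A_1=A(1,\delta/(2A_0))$ and $H_z=\nabla^2f(w^*;z)$. The profile with center $w^*$ and direction $u$ has $h(0)=u^TH_zu$, so
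\begin{equation}\label{eq:sandwich}
D_z(u)\le\frac{A_0}2u^TH_zu+\frac\delta2,\qquad u^TH_zu\le A_1D_z(u)+\frac\delta{2A_0}.
\end{equation}
Lemmas~\ref{lem:bregman} and \ref{lem:matrix} now yield
\begin{equation}\label{eq:logbound}
\err(t,n)\le\delta+(1+A_0A_1)\eta+\frac{4A_0\log(d+1)}n,
\end{equation}
which is the bound in (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In (i) we have $e^{-K}h(0)\le h\le e^Kh(0)$. So \eqref{eq:sandwich} holds with $\delta=0$, $A_0=e^K$ and $A_1=2e^K$, and \eqref{eq:logbound} gives the claim.

For (ii) and (iii) we estimate $B$, using the two-constants theorem \citep{ransford} in the following form. If a bounded domain $U\subset\mathbb C$ contains a segment $I$ and a compact set $V$, there is $\vartheta>0$ such that $\max_V|g|\le(\max_I|g|)^\vartheta$ for all holomorphic $g$ on $U$ with $|g|\le1$.

Let $r=1/(2K)$. For $h\in\HH$, the function $g=h/(2K)$ extends holomorphically to the $r$-neighborhood $\Omega$ of $[-1,1]$, with $|g|\le1$. Put $s=r/(4M)$ and $\mu=\max_{[0,s]}g$. On the disc of radius $2s$, the two-constants theorem gives $\max_{|\omega|\le s}|g(\omega)|\le\mu^{\vartheta}$, where $\vartheta$ is absolute by scaling. Hadamard's three-circles theorem with radii $s,r/2,r$ then gives $\max_{|\omega|\le r/2}|g(\omega)|\le\mu^{\vartheta\log2/\log(4M)}$. Applying the two-constants theorem once more, on $\Omega$, we get
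\[
\max h\le2K\mu^{c/\log(4M)} .
\]
Since $h$ is $K^2$-Lipschitz, $h\ge K\mu$ on a subinterval of $[0,1/(2M)]$ of length $\mu/(4KM)$. Hence $J_{1/M}(h)\ge\mu^2/(8M^2)$. If $\max h>\delta$, these two estimates give
\[
J_{1/M}(h)\ge\frac1{8M^2}\Big(\frac\delta{2K}\Big)^{2\log(4M)/c}.
\]
As $h\le K$, it follows that $A(M,\delta)\le(4M)^{C\log(2/\delta)}$. Using this for both $A(M,\delta)$ and $A(1,\gamma)$, we obtain
\begin{equation}\label{eq:B}
B\le(4M)^{C_1\log(2/\delta)},
\end{equation}
where $C_1$ depends only on $K$.

For (ii), take $\delta=\epsilon/2$, $a=1/(2+2C_1\log(2/\delta))$ and $4M=n^a$, with $n$ large enough that $M\ge1$. For large $t$ we have $\eta\le3/\sqrt n$, so $\tau\le7n^{-a}$. By \eqref{eq:master}, the error is at most $\epsilon$ once $n^{1+a}/d$ exceeds a constant depending on $K$ and $\epsilon$.

For (iii), take $\delta=\epsilon/2$ and $M=2048d/\epsilon^2$. By \eqref{eq:B}, the hypothesis with $C$ large enough implies $\eta\le1/(MB)$. Then $\eta\le\epsilon/4$ and $8\sqrt{d\tau}\le\epsilon/4$. For $n\ge2$ the claim follows from \eqref{eq:semi2} and \eqref{eq:reduce}. For $n=1$ it follows from Lemma~\ref{lem:bregman} and $D_z\le2$.
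\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
The set $Z_z=\{u\in\B_2:D_z(u)=0\}$ is convex. If it contains $u\ne0$, then by \eqref{eq:taylor} the profile with center $w^*$ and direction $2u/\|u\|$ vanishes on an interval, and hence everywhere. So $Z_z$ contains the whole diameter of $\B_2$ through $u$. It follows that $Z_z=V_z\cap\B_2$ for a linear subspace $V_z$.

Let $P_z$ be the orthogonal projection onto $V_z^\perp$. The gradient of the nonnegative function $D_z$ vanishes at the points of $Z_z$ interior to $\B_2$, and by continuity on all of $Z_z$. Since $u-P_zu\in Z_z$, smoothness gives
\[
D_z(u)\le\tfrac12u^TP_zu\qquad\text{for all }u\in\B_2 .
\]

Let $w^*+u$ be any empirical minimizer, and apply \eqref{eq:emp} to it. We have $g=0$ almost surely, the left side is nonpositive, and the remaining terms are nonnegative. Thus $\ip{\nabla F(w^*)}u=0$ and $P_{z_i}u=0$ for all $i$. By \eqref{eq:pop} and Lemma~\ref{lem:matrix} with $H_i=P_{z_i}$,
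\[
F(w^*+u)-F(w^*)=E_z[D_z(u)]\le\frac{4\Lambda}n ,
\]
simultaneously for all empirical minimizers. Taking expectations proves the second claim.

By \eqref{eq:opt} and compactness, the distance from $\widehat w_t$ to the set of empirical minimizers tends to zero in probability. Since $D_z$ is bounded and Lipschitz, $\limsup_tE[D_z(\widehat u)]\le4\log(d+1)/n$. The first claim follows from Lemma~\ref{lem:bregman}, because $\eta\to0$.
\end{proof}

\section{Generalization of Seminorms}\label{sec:seminorm}

We now prove Theorem~\ref{thm:seminorm}. The plan is to add noise to $u$ so that it reveals little about the sample, and then to use a PAC-Bayes inequality \citep{catoni}. Isotropic noise would need to have norm of order $\sqrt{d/n}$, which is too large. We use half of the data to shape the noise so that it is large only in directions where the seminorms are small. Since $u$ is itself such a direction, this noise hides it well.

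Learning a prior from part of the data goes back to \citet{aps}. Log-concave measures built from sums of norms were used for sparsification by \citet{jlls}, and the stability of regularized Gibbs measures was used for generalization by \citet{gll}.

\subsection{A Log-Concave Prior}

Let $m=\lfloor n/2\rfloor\ge n/3$. For $\beta,\lambda>0$, let $Q$ be the probability measure on $\R^d$ with density proportional to $e^{-V}$, where
\[
V(y)=\beta\sum_{i=1}^mN_{z_i}(y)+\frac\lambda2\|y\|^2 .
\]
Given $(S,u,z)$, draw $\xi$ from $Q$. The first lemma says that $\xi$ is small as measured by a new seminorm.

\begin{lemma}\label{lem:noise}
We have $E[N_z(\xi)]\le\rho:=\dfrac d{\beta m}+\dfrac\beta\lambda$. The same bound holds for $E[N_{z_i}(\xi)]$ when $i>m$.
\end{lemma}

\begin{proof}
Fix $z_1,\ldots,z_m,z$. For $s\in[0,1]$, let $Q_s$ have density proportional to $e^{-V-s\beta N_z}$. Under a measure with a $\lambda$-strongly convex potential, every $1$-Lipschitz function has variance at most $1/\lambda$ \citep{brascamp}. Therefore
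\[
\frac d{ds}\int N_z\,dQ_s=-\beta\operatorname{Var}_{Q_s}(N_z)\ge-\frac\beta\lambda,
\]
and so $\int N_z\,dQ\le\int N_z\,dQ_1+\beta/\lambda$.

Write $U=\beta(N_z+\sum_{i\le m}N_{z_i})$. Since $U$ is homogeneous, the integral $\int e^{-aU(y)-a^2\lambda\|y\|^2/2}dy$ is proportional to $a^{-d}$. Its logarithmic derivative at $a=1$ gives
\[
\int\big(U(y)+\lambda\|y\|^2\big)\,dQ_1(y)=d .
\]
The measure $Q_1$ depends symmetrically on the $m+1$ i.i.d.\ points. Taking expectations, we get $E\int N_z\,dQ_1\le d/(\beta(m+1))$, which proves the first claim. For $i>m$, the pairs $(z_i,\xi)$ and $(z,\xi)$ have the same distribution.
\end{proof}

The second lemma bounds the cost of translating $Q$ by $u$. This cost does not involve the dimension.

\begin{lemma}\label{lem:shift}
Let $Q^u$ be the translate of $Q$ by $u$. Then $E[\mathrm{KL}(Q^u\,\|\,Q)]\le\beta n\tau+\lambda/2$.
\end{lemma}

\begin{proof}
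The measure $Q$ is symmetric, so it has mean zero. By the triangle inequality,
\[
\mathrm{KL}(Q^u\,\|\,Q)=\int\big(V(y+u)-V(y)\big)\,dQ(y)\le\beta\sum_{i=1}^mN_{z_i}(u)+\frac\lambda2\|u\|^2 .
\]
Now take expectations.
\end{proof}

\subsection{Application to Data-Dependent Vectors}

\begin{proof}[Proof of Theorem~\ref{thm:seminorm}]
Let $\psi_z=\min\{N_z,1\}$ and $k=n-m\ge n/2$, and define
\[
\Phi(y)=\frac k2E_z[\psi_z(y)]-\sum_{i>m}\psi_{z_i}(y).
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $Ee^{\Phi(y)}\le1$ for each fixed $y$. As $Q$ is independent of $z_{m+1},\ldots,z_n$, it follows that $E\int e^\Phi dQ\le1$. The Donsker--Varadhan inequality states that
\[
\int\Phi\,dQ^u\le\mathrm{KL}(Q^u\,\|\,Q)+\log\int e^\Phi dQ .
\]
Taking expectations, and using Jensen's inequality and Lemma~\ref{lem:shift}, we obtain $E[\Phi(u+\xi)]\le\beta n\tau+\lambda/2$.

Next, $\psi_{z_i}(u+\xi)\le N_{z_i}(u)+N_{z_i}(\xi)$. So Lemma~\ref{lem:noise} gives
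\[
E[\psi_z(u+\xi)]\le\frac2k\Big(n\tau+k\rho+\beta n\tau+\frac\lambda2\Big)\le4(1+\beta)\tau+2\rho+\frac{2\lambda}n .
\]
Since $N_z(u)\le1$, the triangle inequality also gives $N_z(u)\le\psi_z(u+\xi)+N_z(\xi)$. Using Lemma~\ref{lem:noise} again and choosing $\lambda=\sqrt{\beta n}$, we conclude that for every $\beta>0$,
\[
E[N_z(u)]\le4(1+\beta)\tau+\frac{9d}{\beta n}+5\sqrt{\frac\beta n}.
\]
The choice $\beta=\min\{\sqrt{d/(n\tau)},\,(d^2/n)^{1/3}\}$ proves \eqref{eq:semi1}.

For \eqref{eq:semi2}, John's theorem, applied on the orthogonal complement of the kernel of $N_z$, gives $G_z\succeq0$ with $N_z(v)^2\le v^TG_zv\le dN_z(v)^2$ for all $v$. The matrix $H_z=G_z(I+G_z)^{-1}$ satisfies $0\preceq H_z\preceq I$ and
\[
u^TH_zu=\min_v\big\{v^TG_zv+\|u-v\|^2\big\}.
\]
Since $N_z(u)\le N_z(v)+\|u-v\|$ and $N_z(u)\le1$, we get
\[
\tfrac12N_z(u)^2\le u^TH_zu\le dN_z(u)^2\le dN_z(u).
\]
Lemma~\ref{lem:matrix} then yields $E[N_z(u)^2]\le4d\tau+4\log(d+1)/n$, which implies \eqref{eq:semi2}.
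\end{proof}

\section{Inevitability of the Three Rates}\label{sec:lower}

All our lower bounds come from one construction. It follows \citet{feldman}, with a linear term added to make the empirical minimizer unique, a device also used by \citet{ho}.

Let $1\le m\le n$, and write $w=(w',w'')\in\R^m\times\R^{d-m}$. Take unit vectors $c_x\in\R^{d-m}$ indexed by $x\in\{0,1\}^m$. Let $\phi\ge0$ be convex and twice continuously differentiable near $[-3,3]$, with
\begin{equation}\label{eq:phi}
\phi(0)=0,\qquad\phi\big(\ip{c_x}{c_y}/2\big)=0\quad\text{for }x\ne y .
\end{equation}
Let $\W$ be the convex hull of the points $v_x=(x/(2\sqrt m),\,c_x/2)\in\B_1$. The data point $z$ equals each of $1,\ldots,m$ with probability $1/(2n)$, and equals $0$ otherwise. With the convention $x_0=w'_0=0$, and a parameter $0\le\rho\le1/(20n^2)$, define
\begin{equation}\label{eq:loss}
f(w;z)=\sum_{x:\,x_z=1}\phi\big(\ip{c_x}{w''}\big)+\frac12\Big(w'_z-\frac1{2n}\sum_{j=1}^mw'_j\Big)+\frac\rho2\|w\|^2 .
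\end{equation}

\begin{proposition}\label{prop:lower}
Suppose that $\nabla^2f\preceq I/2$ on $\B_3$. Then Assumption~\ref{ass:main} holds, the empirical minimizer is unique, and both $\epsilon_{\rm gen}(t,n)$ and $\epsilon_{\rm exc}(t,n)$ converge, as $t\to\infty$, to limits that are at least $\phi(1/2)\,m/(4n)$.
\end{proposition}

\begin{proof}
Only the linear term contributes to $\nabla f(0;z)$, so $E\|\nabla f(0;z)\|^2\le1/8$. Also $\|\nabla f(w^*;z)-\nabla f(0;z)\|\le1/2$. Thus we may take $\sigma^*=1$.

Let $n_j$ be the number of times $j$ occurs in $S$, and let $y\in\{0,1\}^m$ be the indicator of the unobserved indices. The empirical average of the linear term at $v_x$ is
\[
\frac1{4\sqrt m}\sum_{j=1}^mx_j\Big(\frac{n_j}n-\frac1{2n}\Big).
\]
This is minimized at $x=y$, where it is nonpositive, and every other $x$ gives a value larger by at least $1/(8n\sqrt m)$. The first term of \eqref{eq:loss} is nonnegative, and by \eqref{eq:phi} it vanishes at $v_y$ for every observed $z$.

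Now let $w=\sum_xp_xv_x$ be a convex combination. Then $\|w-v_y\|\le2(1-p_y)$, and the last term of \eqref{eq:loss} is $\rho$-Lipschitz on $\W$. Hence
\[
\ell(w;S)-\ell(v_y;S)\ge(1-p_y)\Big(\frac1{8n\sqrt m}-2\rho\Big).
\]
The last factor is positive, so $v_y$ is the unique minimizer. By \eqref{eq:opt}, $\widehat w_t\to v_y$ in probability.

The linear term has population mean zero. Therefore $F(v_y)-\ell(v_y;S)$ and $F(v_y)-F(v_0)$ are both at least $\phi(1/2)\sum_jy_j/(2n)$, where $v_0$ is the vertex indexed by the zero vector. Finally, $E[y_j]=(1-1/(2n))^n\ge1/2$.
\end{proof}

We will choose the vectors $c_x$ so that few of them matter on any one segment.

\begin{lemma}\label{lem:packing}
Let $0<\theta\le1/4$ and $d\ge1300m/\theta^4$. The unit vectors $c_x$ can be chosen with $|\ip{c_x}{c_y}|\le\theta^2/18$ for $x\ne y$. For this choice, given a segment in $\B_3$, let $X$ be the set of $x$ such that $|\ip{c_x}{w''}|>\theta$ at some point $w$ of the segment. Then
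\[
|X|\le\frac{36}{\theta^2},\qquad\sum_{x\in X}\ip{c_x}{u''}^2\le3\|u\|^2\quad\text{for all }u\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $\mu=\theta^2/18$, so that $d-m\ge4m/\mu^2$. Take independent normalized sign vectors. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-2m}$, and there are fewer than $4^m/2$ pairs. So a valid choice exists.

The Gram matrix of any $k$ of the vectors has norm at most $1+k\mu$. If $k$ of them satisfy $|\ip{c_x}{w''}|>\theta$ at one point $w\in\B_3$, then $k\theta^2\le9(1+k\mu)$, so $k\le18/\theta^2$. Each $x\in X$ satisfies this inequality at one of the two endpoints of the segment. Thus $|X|\le36/\theta^2$, and the corresponding Gram matrix has norm at most $3$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Every regularity class contains the zero function. By convexity, it therefore contains every nonnegative combination of its members whose coefficients sum to at most one.

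\medskip
\noindent\emph{Part (a).} Let $[p,q]$ be a maximal interval of zeros, of positive length, of a nonzero $h\in\HH$. After reflecting $h$ if necessary, $q<1$. Choose $b>0$ with $p\le q-4b$ and $q+4b\le1$. For a small $\kappa>0$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and
\[
\phi''(s)=\kappa b^2h\big(q+b(s-1/4)\big),\qquad|s-1/4|\le4 .
\]
Then $\phi(s)=0$ for $s\le1/4$, and $\phi(1/2)>0$ by maximality of $[p,q]$.

Use Lemma~\ref{lem:packing} with $\theta=1/4$, and take $\rho=0$. Condition \eqref{eq:phi} holds. Each profile of a single term $\phi(\ip{c_x}{w''})$ equals $\kappa$ times a member of $\HH$, since $\HH$ is closed under passing to subsegments. On any segment, at most $576$ terms are nonzero. If $\kappa\le1/576$, all profiles of the loss therefore lie in $\HH$. Decreasing $\kappa$ by an amount that depends only on $h$ gives $\nabla^2f\preceq I/2$.

We may take $m=\min\{n,\lfloor d\theta^4/1300\rfloor\}$. For large $d$, Proposition~\ref{prop:lower} gives a limiting error of $\Omega(\min\{1,d/n\})$.

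\medskip
\noindent\emph{Part (c).} Take $m=\min\{n,\lfloor\log_2d\rfloor-1\}$, so that the vectors $c_x$ can be orthonormal. Let $\rho=0$ and $\phi(s)=\kappa s^2/2$ with $\kappa\le1/2$. All profiles are constants in $[0,9\kappa]$, so they lie in $\HH$ for small $\kappa$. The limiting error is $\Omega(\min\{1,(\log d)/n\})$. This bound holds for every regularity class.

\medskip
\noindent\emph{Sharpness of part (b).} We may assume $\nu\ge1$. Since $\nu(d)=o(d)$, there is a nonincreasing sequence $\theta_d\to0$ in $(0,1/4]$ with $d\ge1300\lceil\nu(d)\rceil/\theta_d^4$ for all large $d$. Let $\rho_d=1/(20d^2)$, and let $\Delta(h)$ be the uniform distance from $h$ to the polynomials of degree at most two. Define $\HH$ as the set of $9$-Lipschitz functions $h:[-1,1]\to[0,9]$ such that
\begin{equation}\label{eq:class}
\Delta(h)\le9\theta_j+\frac{\min h}{\rho_j}\qquad\text{for all }j\ge1 .
\end{equation}
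This set is compact and contains positive constants. It is convex because $\Delta$ is convex and $\min h$ is concave. It is closed under passing to subsegments because $\tilde h(s)=b^2h(a+bs)$ has $\Delta(\tilde h)\le b^2\Delta(h)$ and $\min\tilde h\ge b^2\min h$. If $h\in\HH$ has a zero, then \eqref{eq:class} forces $\Delta(h)=0$, so $h$ is a polynomial. Thus $\HH$ is a regularity class without flat pieces.

For large $d$, take $m=n=\lceil\nu(d)\rceil$, $\theta=\theta_d$ and $\rho=\rho_d$. Use the vectors of Lemma~\ref{lem:packing} and
\[
\phi(s)=10^{-3}\max\{|s|-\theta,0\}^4,
\]
so that \eqref{eq:phi} holds. On $[-3,3]$ we have $\phi''\le0.108$, $|\phi'''|\le0.072$ and $|\phi''(s)-0.012s^2|\le0.072\,\theta$. By Lemma~\ref{lem:packing}, $\nabla^2f\preceq I/2$. The same lemma shows that a profile $h$ with direction $u$, where necessarily $\|u\|\le3$, is $9$-Lipschitz, is at most $9$, and satisfies
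\[
\Delta(h)\le\theta_d\|u\|^2,\qquad\min h\ge\rho_d\|u\|^2 .
\]
For $j\le d$, the first term on the right of \eqref{eq:class} is therefore at least $\Delta(h)$. For $j>d$, the second term is. So the problem is of class $\HH$. By Proposition~\ref{prop:lower}, its limiting error with $n=\lceil\nu(d)\rceil$ samples is at least $\phi(1/2)/4\ge10^{-3}/1024>10^{-7}$.
\end{proof}

Finally, delete the linear term from the examples for (a) and (c). Then $v_0$ minimizes every individual loss, so $\sigma^*=0$, and $v_y$ is still one of the empirical minimizers. Its expected excess risk is $\Omega(\min\{1,d/n\})$ in the first example and $\Omega(\min\{1,(\log d)/n\})$ in the second. This proves the claims made after Theorem~\ref{thm:interp}.

\section{Conclusion}

We have shown that, among regularity assumptions on convex losses, flat pieces are exactly what forces SGD without early stopping to use a number of samples proportional to the dimension. Once they are excluded, SGD generalizes at any fixed level of overparametrization, however long it runs. Under interpolation or self-concordance, logarithmically many samples suffice.

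For analytic losses with noise of constant size, our results place the sample complexity between $\log d$ and $d^{1-c/\log(2/\epsilon)}$, and the true order remains open. It is closely related to the problem of bounding sums of random tensors in the injective norm \citep{bgjlr}. The last example of Section~\ref{sec:lower} shows that a polylogarithmic bound would have to use more than the absence of flat pieces.

\end{document}
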